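# Greedy Recovery of Sparse Optimal Value Functions under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature selection is attractive in reinforcement learning because it only fits models on the features chosen so far. Painter-Wakefield and Parr proved that OMP-BRM recovers an $m$-sparse value function exactly. Their theorem concerns a fixed policy, and its hypothesis mixes the features with the dynamics. We extend exact greedy recovery to the *optimal* value function of a finite Markov decision process. We assume that the $k$ features are bounded, that Tropp's recovery condition holds for the dictionary itself, and that the data cover one optimal policy with coefficient $C$. No other value function needs to be sparse. Given bounds on the problem parameters and exact expected backups at sampled state–action pairs, our algorithm, OMP-ALP, returns the optimal value function with high probability. The bound on the number of features it selects is independent of $k$ and of the number of states. For orthogonal features whose norms are bounded below, it selects $O(Cm^2/(1-\gamma)^2)$ features and uses $O(Cm^2\log k/(1-\gamma)^2)$ samples. A family of examples with $C\ge4$ and $k\ge 4m^2$ shows that this sample size is optimal up to a constant. We also prove stability under approximate sparsity and under backups estimated from repeated transitions.

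## 1. Introduction

A designer of a reinforcement learning (RL) system can usually propose far more features than the value function needs. Greedy methods such as orthogonal matching pursuit (OMP) search such a dictionary one feature at a time. The basic theoretical question is whether the search finds a sparse value function before it has taken in much of the dictionary.

Painter-Wakefield & Parr (2012) gave a positive answer for policy evaluation. If the value function is $m$-sparse in $\Phi$, and $\Phi-\gamma P\Phi$ satisfies the exact recovery condition of Tropp (2004), then OMP-BRM finds it in $m$ iterations. The condition depends on the transition model and can fail even when $\Phi$ is orthonormal. The theorem also does not apply to control. Placing OMP-BRM inside policy iteration does not repair this, since the policies met along the way may have dense value functions.

This paper gives a recovery theorem for control. Our algorithm, OMP-ALP, correlates candidate features with the positive part of the Bellman residual, and it never removes a feature. Our main result is Theorem 3. It shows that OMP-ALP recovers a sparse optimal value function exactly, from exact backups at sampled state–action pairs, under two separate hypotheses. The first concerns only the dictionary, and for bounded features it follows from Tropp's condition on $\Phi$. The second asks that the data cover one optimal policy. The algorithm must be given bounds on the constants in these hypotheses and on the range of the nonzero weights.

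For bounded orthonormal dictionaries we give examples on which every method needs the same order of samples as OMP-ALP. We also treat approximate sparsity and estimated backups. Under the hypothesis of Painter-Wakefield and Parr, our underlying pursuit routine still selects only the $m$ relevant features. In the general case our bound on the number of selected features is polynomial in $m$, and we do not claim that it is optimal.

## 2. Framework and Notation

We consider a Markov decision process (MDP) with finite state and action sets, transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)$ and discount $\gamma\in[0,1)$. The optimal value function satisfies
$$V^*(s)=\max_a\{R(s,a)+\gamma (PV^*)(s,a)\}.$$
A Markov reward process (MRP) is an MDP with one action.

The dictionary $\Phi$ consists of features $\varphi_1,\dots,\varphi_k$ with values in $[-1,1]$. We call $V^*$ *$m$-sparse* if $V^*=\Phi w^*$ for a vector $w^*$ with $m\ge1$ nonzero entries. The support of $w^*$ is $opt$, its complement is $out$, and $w_{\min}=\min_{j\in opt}|w_j^*|$. The matrix $X$ has one row per state–action pair, and its columns are
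$$x_j(s,a)=\varphi_j(s)-\gamma(P\varphi_j)(s,a).$$
Its entries lie in $[-2,2]$. If $V^*=\Phi w^*$, then $R\le Xw^*$, with equality at optimal actions.

Fix a known distribution $\nu$ on states and a stationary optimal policy $\pi^*$. Let
$$d^*(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a\mid s_0\sim\nu,\ \pi^*).$$
A distribution $\mu$ on state–action pairs has *coverage $C$* if it is positive wherever $d^*$ is, and
$$\sum_{s,a}\frac{d^*(s,a)^2}{\mu(s,a)}\le C .$$

With *exact data*, the algorithm receives the rows of $X$ and $R$ on the support of $\mu$, weighted by $\mu$. With *sampled data*, it receives the rows at $n$ independent draws from $\mu$, each with weight $1/n$. In both cases a row contains exact expectations over the next state; Section 5.2 relaxes this. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ use the row weights, and $X^T\lambda$ is the vector with entries $\langle x_j,\lambda\rangle$. We write $z_+$ and $z_-$ for positive and negative parts, and $\dagger$ for the pseudo-inverse.

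For $v\in\mathbb R^m$ and $1\le p\le\infty$, put
$$|v|_p=m^{1-1/p}\|v\|_p,$$
so that $|v|_p\ge\|v\|_1$. Our feature counts involve the factor
$$\Gamma_p=\min\Big\{m,\ 1+p\ln\frac{\|w^*\|_p}{w_{\min}}\Big\}^{1/p}\quad(p<\infty),\qquad \Gamma_\infty=1.$$

## 3. Prior Art

### 3.1. Sparse Policy Evaluation

Our starting point is Theorem 3 of Painter-Wakefield & Parr (2012), which rests on the analysis of Tropp (2004).

**Theorem 1 (Painter-Wakefield & Parr)** *In an MRP, let $V^*$ be $m$-sparse, let $X_{opt}$ have independent columns, and suppose that*
$$\max_{i\in out}\|X_{opt}^\dagger x_i\|_1<1. \tag{1}$$
*Then OMP with matrix $X$, target $R$ and threshold zero recovers $V^*$ within $m$ iterations.*

Condition (1) is restrictive. Take states $s\in\{\pm1\}^2$ with uniform weights, features $s_1,s_2$, the transition $s\mapsto(s_1,-s_1)$, and $V^*=s_1$. The dictionary is orthonormal and the uniform distribution has coverage $2$. Yet the left side of (1) equals $\gamma/(1-\gamma)$.

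Later analyses of OMP, such as that of Zhang (2011), replace (1) by a restricted isometry condition and allow $O(m)$ iterations. Applied to OMP-BRM, they remain conditions on $X$ for one policy. Among $L_1$ methods, Lasso-TD has an on-policy error bound under a condition on the Gram matrix of the features (Ghavamzadeh et al., 2011). Geist et al. (2012) and Zhao et al. (2026) treat off-policy data. All of these results evaluate a fixed policy.

### 3.2. Sparsity and Linear Programming in Control

Value pursuit iteration (Farahmand & Precup, 2012) runs OMP inside value iteration. Its error bound depends on how well the intermediate targets can be approximated. Hao et al. (2021) analyze sparse batch RL when the transition model itself has a sparse linear representation.

Approximate linear programming (ALP) avoids intermediate targets by minimizing $\mathbb E_\nu\Phi w$ subject to $Xw\ge R$. The constraint sampling bound of de Farias & Van Roy (2004) grows with the number of features. Petrik et al. (2010) add $L_1$ regularization. Patrascu et al. (2002) select ALP features greedily, and Fathi & Lee (2026) study the learning of basis functions.

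The closest predecessor of our objective is the smoothed ALP of Desai et al. (2012), which penalizes violated constraints under the occupancy of an optimal policy. Inequality (9) below is in essence theirs. Bhat et al. (2012) give dimension-independent sampling bounds for a kernel version. Zhan et al. (2022) combine the linear program with single-policy coverage; they use single transitions, but need a function class containing the density ratio. To our knowledge, none of this work bounds the number of greedy selections needed to recover a sparse $V^*$ exactly.

Our algorithm borrows smoothing from Nesterov (2005), fully corrective greedy selection on a smoothed loss from Shalev-Shwartz et al. (2010), and a geometric accuracy schedule from restart methods (Roulet & d'Aspremont, 2020). A direct combination of these tools pays for new features at every accuracy level. Theorem 2 bounds the total over all levels, however many there are.

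## 4. OMP for Control

Given a matrix $X$, a target $y$, a vector $q\in\mathbb R^k$ and $\alpha>0$, define for $\epsilon\ge0$
$$F_\epsilon(w)=q^Tw+\alpha\|w\|_1+\max_{\lambda\ge0,\ \|\lambda\|\le1}\Big\{\langle\lambda,y-Xw\rangle-\frac\epsilon2\|\lambda\|^2\Big\}.$$
Then
$$F_0(w)=q^Tw+\alpha\|w\|_1+\|(y-Xw)_+\|,\qquad F_0-\epsilon/2\le F_\epsilon\le F_0. \tag{2}$$
For $\epsilon>0$, the maximizing $\lambda$ is the projection of $(y-Xw)/\epsilon$ onto the constraint set. It equals $\rho/\max(\epsilon,\|\rho\|)$, where $\rho=(y-Xw)_+$.

Algorithm 1 adds features greedily until no correlation exceeds a threshold. It then halves $\epsilon$ and continues with the features it already has. Algorithm 2 applies it to the Bellman inequalities.

---
**Algorithm 1** Hinge-OMP

**Input:** $X,y,q$; positive numbers $\alpha,h,t_0$; an integer $K\ge0$.
**Output:** Weights $\hat w$.

1. $\mathcal I\leftarrow\emptyset$.
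2. For each stage $i=0,\dots,K$, set $t_i=2^{-i}t_0$ and $\epsilon_i=ht_i$, and repeat:
   - $w\leftarrow$ a minimizer of $F_{\epsilon_i}$ among vectors supported in $\mathcal I$.
   - $\rho\leftarrow(y-Xw)_+$ and $c\leftarrow X^T\rho/\max(\epsilon_i,\|\rho\|)-q$.
   - If $|c_j|\le\alpha+h$ for all $j\notin\mathcal I$, end the stage.
   - Otherwise add to $\mathcal I$ an index $j\notin\mathcal I$ with the largest $|c_j|$.
3. Return a minimizer $\hat w$ of $F_0$ among vectors supported in $\mathcal I$.

---
**Algorithm 2** OMP-ALP

**Input:** Rows of $X$ and $R$; $\gamma,\nu,C$; dictionary constants $\Lambda,\eta$ from (7) below; $t_0,K$.
**Output:** Weights $\hat w$.

Set
$$\kappa=\frac{1-\gamma}{4\sqrt C},\qquad h=\frac{\kappa(1-\eta)}{5\Lambda},\qquad \alpha=\frac{\kappa\eta}{\Lambda}+2h,\qquad q_j=\kappa\,\mathbb E_\nu\varphi_j,$$
and call Hinge-OMP with $y=R$.

---

A run that selects $N$ features solves $N+K+2$ convex problems, each in at most $N$ weights. Each pass through the loop also needs one product with $X^T$, as in OMP-BRM.

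### 4.1. Sparse Recovery in Policy Iteration

We first show why control needs a separate algorithm.

**Proposition 1** *For every $\gamma\in(0,1)$ and $k=2^d$ with $d\ge1$, there is an MDP with $k$ orthonormal features, a $1$-sparse $V^*$ and coverage $4$, on which policy iteration, started from the zero value function and using OMP-BRM with threshold zero, selects every feature.*

**Proof** Take states $\{\pm1\}^d$, all parity functions as features, and uniform $\nu$ and $\mu$. Let $b(s)=2\gamma/3$ at the all-ones state and $b(s)=\gamma/3$ elsewhere. Action 1 pays $s_1-\gamma$ and moves to a uniform state with first coordinate $1$. Action 2 pays $s_1-b(s)$ and moves to a uniform state.

Then $V^*=s_1$, action 1 is optimal, and $d^*\le4\mu$. The greedy policy for the zero function always takes action 2. Its value is $s_1-b(s)-\gamma\mathbb E_\nu b/(1-\gamma)$, and every parity coefficient of this function is nonzero. With exact data OMP-BRM evaluates this policy exactly, so it selects all $k$ features. □

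### 4.2. Sparse Recovery in Hinge-OMP

In this section $X,y,q$ are arbitrary, every column of $X$ has norm at most $L$, and $w^*$ is a vector with support $opt$ of size $m$. We assume that, for some $p\in[1,\infty]$ and $\zeta\ge0$,
$$F_0(w^*+u)-F_0(w^*)\ \ge\ 2h|u_{opt}|_p+h\|u_{out}\|_1-\zeta\qquad\text{for all }u. \tag{3}$$
By (2) and (3), all the minimizers in Algorithm 1 exist.

For an index set $\mathcal I$, let $v_{\mathcal I}$ be $w^*_{opt}$ with the entries in $\mathcal I$ set to zero, and define
$$\Psi(\mathcal I,\epsilon)=\frac1\epsilon\Big(\min_{\operatorname{supp}w\subseteq\mathcal I}F_\epsilon(w)-F_0(w^*)\Big).$$
This quantity cannot increase when $\mathcal I$ grows.

**Lemma 1** *Let $\epsilon>0$, let $w$ minimize $F_\epsilon$ on $\mathcal I$, and let $c$ be computed as in Algorithm 1. Let $\Delta=\max_{j\notin\mathcal I}(|c_j|-\alpha)_+$, with $\Delta=0$ if no index remains. Then:*

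*(a) $\Psi(\mathcal I,\epsilon)\le\Delta\|v_{\mathcal I}\|_1/\epsilon$.*

*(b) $\Psi(\mathcal I,\epsilon)-\Psi(\mathcal I,2\epsilon)\le\Delta\|v_{\mathcal I}\|_1/(2\epsilon)$.*

*(c) If $\Delta>0$ is attained at $j$, then $\Psi(\mathcal I\cup\{j\},\epsilon)\le\Psi(\mathcal I,\epsilon)-\Delta^2/(2L^2)$.*

**Proof** Let $\lambda$ be the maximizer at $w$. The smooth part of $F_\epsilon$ has gradient $q-X^T\lambda=-c$ at $w$. Optimality therefore gives $|c_j|\le\alpha$ on $\mathcal I$ and $c^Tw=\alpha\|w\|_1$. For every $w'$ and every $\epsilon'\ge0$,
$$F_{\epsilon'}(w')\ge\langle\lambda,y\rangle-c^Tw'+\alpha\|w'\|_1-\frac{\epsilon'}2\|\lambda\|^2, \tag{4}$$
with equality at $(w',\epsilon')=(w,\epsilon)$.

Put $D=\langle\lambda,y\rangle-F_0(w^*)$. Taking $(w',\epsilon')=(w^*,0)$ in (4) gives $D\le\Delta\|v_{\mathcal I}\|_1$. The equality case of (4), and (4) for vectors supported in $\mathcal I$, give
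$$\Psi(\mathcal I,\epsilon)=\frac D\epsilon-\frac{\|\lambda\|^2}2,\qquad \Psi(\mathcal I,2\epsilon)\ge\frac D{2\epsilon}-\frac{\|\lambda\|^2}2.$$
This proves (a) and (b).

Projection onto a convex set is nonexpansive, so the derivative of the smooth part along coordinate $j$ is $L^2/\epsilon$-Lipschitz. Moving $w_j$ from $0$ to $\tau\operatorname{sign}(c_j)$, with $\tau\ge0$, thus changes $F_\epsilon$ by at most $-\tau\Delta+\tau^2L^2/(2\epsilon)$. The choice $\tau=\epsilon\Delta/L^2$ proves (c). □

**Theorem 2** *Suppose that (3) holds, $t_0\ge\|w^*\|_1$ and $\zeta\le ht_K/2$. Then Hinge-OMP selects at most*
$$14\,\Gamma_pL^2/h^2$$
*features, and $\|\hat w-w^*\|_1\le t_K$. If also $\zeta=0$ and $t_K<w_{\min}$, then $\hat w=w^*$.*

**Proof** Let $\mathcal I_i$ be the index set at the end of stage $i$. Write $v_i=v_{\mathcal I_i}$ and $\Psi_i=\Psi(\mathcal I_i,\epsilon_i)$.

*Accuracy.* At the end of stage $i$ we have $\Delta\le h$. Let $w^*+u$ minimize $F_0$ on $\mathcal I_i$. By (2) and Lemma 1(a),
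$$F_0(w^*+u)-F_0(w^*)\le h\|v_i\|_1+\epsilon_i/2.$$
Since $u=-w^*$ outside $\mathcal I_i$, we have $\|v_i\|_1\le|v_i|_p\le|u_{opt}|_p$. Combining these facts with (3) and $\zeta\le\epsilon_i/2$ gives
$$|v_i|_p\le|u_{opt}|_p+\|u_{out}\|_1\le t_i. \tag{5}$$
For $i=K$ this is the error bound. If $t_K<w_{\min}$, it forces $v_K=0$, so $opt\subseteq\mathcal I_K$. When $\zeta=0$, condition (3) makes $w^*$ the unique minimizer of $F_0$, and hence $\hat w=w^*$.

*Selections in one stage.* Put $\Psi_{-1}=0$, $r_0=\|w^*\|_1/t_0$, and $r_i=\|v_{i-1}\|_1/t_{i-1}$ for $i\ge1$. For a set $\mathcal I$ met during stage $i$, let $z=\Psi(\mathcal I,\epsilon_i)-\Psi_{i-1}$. Then
$$z\le r_i\Delta/h. \tag{6}$$
For $i=0$ this follows from Lemma 1(a). For $i\ge1$ it follows from Lemma 1(b), because $\epsilon_{i-1}=2\epsilon_i$ and $\mathcal I\supseteq\mathcal I_{i-1}$.

Define
$$G(z)=\begin{cases}z,&z\le r_i,\\ 2r_i-r_i^2/z,&z>r_i.\end{cases}$$
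This function is concave and at most $2r_i$. It has supergradient $1$ when $z\le r_i$, and $r_i^2/z^2$ otherwise. When a feature is added, $\Delta>h$, so by (6) this supergradient is at least $h^2/\Delta^2$. By Lemma 1(c), each selection therefore lowers $G(z)$ by at least $h^2/(2L^2)$.

At the end of the stage, (6) gives $z\le r_i$, so $G(z)=\Psi_i-\Psi_{i-1}$. The number $N_i$ of selections in stage $i$ thus satisfies
$$N_i\frac{h^2}{2L^2}\le2r_i-(\Psi_i-\Psi_{i-1}).$$

*Summing over stages.* By (2) and (3), $\Psi_K\ge-1/2-\zeta/\epsilon_K\ge-1$. Also $r_0\le1$. The total number $N$ of selections therefore satisfies
$$N\frac{h^2}{2L^2}\le3+2\sum_{i=0}^{K-1}\frac{\|v_i\|_1}{t_i}.$$

Number the features of $opt$ as $1,\dots,m$ in order of selection, with unselected ones last. Let $W_j=\|(w_j^*,\dots,w_m^*)\|_p$. If $j\notin\mathcal I_i$, then none of $j,\dots,m$ is in $\mathcal I_i$, and (5) gives $t_i\ge m^{1-1/p}W_j$. Since the $t_i$ halve, the sum of $1/t_i$ over these stages is at most $2/(m^{1-1/p}W_j)$. Hence
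$$\sum_{i=0}^{K-1}\frac{\|v_i\|_1}{t_i}\le\frac2{m^{1-1/p}}\sum_{j=1}^m\frac{|w_j^*|}{W_j}.$$

For $p=\infty$ the right side is at most $2$. For finite $p$, Hölder's inequality bounds it by $2\big(\sum_j|w_j^*|^p/W_j^p\big)^{1/p}$. Each term of this last sum is at most $1$, and for $j<m$ it equals
$$1-W_{j+1}^p/W_j^p\le p\ln(W_j/W_{j+1}).$$
The logarithms telescope, and $W_m\ge w_{\min}$, so the right side is at most $2\Gamma_p$ in every case. We conclude that $Nh^2/(2L^2)\le3+4\Gamma_p\le7\Gamma_p$. □

In an MRP the Bellman inequalities are equalities, so we may impose them in both directions. This gives back the feature count of Theorem 1.

**Corollary 1** *Assume the hypotheses of Theorem 1, and let $\eta_X<1$ be the left side of (1). Let $\Lambda_X$ satisfy $\|X_{opt}^\dagger z\|_1\le\Lambda_X\|z\|$ for all $z$. Call Hinge-OMP on the rows of $(X,R)$ together with their negatives, keeping the row weights, with*
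$$q=0,\quad h=\frac{1-\eta_X}{3\Lambda_X},\quad \alpha=\frac{\eta_X}{\Lambda_X}+h,\quad t_0\ge\|w^*\|_1,\quad t_K<w_{\min}.$$
*Then it selects exactly the features in $opt$ and returns $w^*$.*

**Proof** Here $F_0(w^*+u)=\|Xu\|+\alpha\|w^*+u\|_1$, and
$$\Lambda_X\|Xu\|\ge\|X_{opt}^\dagger Xu\|_1\ge\|u_{opt}\|_1-\eta_X\|u_{out}\|_1.$$
So (3) holds with $p=1$ and $\zeta=0$, and Theorem 2 gives $\hat w=w^*$.

The rest is Tropp's argument. While $\mathcal I\subseteq opt$, the residual $R-Xw$ lies in the span of $X_{opt}$, and $c$ is a positive multiple of $X^T(R-Xw)$. Thus $|c_j|\le\eta_X\|c_{opt}\|_\infty$ for $j\in out$. If such a $j$ were selected, some index in $opt$ would have a correlation larger than $|c_j|>\alpha$. Correlations on $\mathcal I$ are at most $\alpha$, so that index would lie outside $\mathcal I$, contradicting the choice of $j$. □

### 4.3. Sparse Recovery in OMP-ALP

Our condition on the dictionary is a robust null space property (see Foucart & Rauhut, 2013). We require, for some $p\in[1,\infty]$, $\Lambda>0$ and $\eta\in[0,1)$, that
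$$|u_{opt}|_p\le\eta\|u_{out}\|_1+\Lambda\,\mathbb E_\nu|\Phi u|\qquad\text{for all }u. \tag{7}$$
The transition model does not appear in (7).

**Lemma 2** *Let $g>0$ be the least eigenvalue of the Gram matrix $\Sigma$ of $\Phi_{opt}$ in $L_2(\nu)$. Condition (7) holds in each of the following cases.*

*(a) Tropp's condition holds for $\Phi$ in $L_2(\nu)$, that is, $\max_{i\in out}\|\Phi_{opt}^\dagger\varphi_i\|_1\le\eta<1$. Then we may take $p=1$ and $\Lambda=m/g$.*

*(b) Each feature in $opt$ is orthogonal in $L_2(\nu)$ to every other feature. Then we may take $p=\infty$, $\eta=0$ and $\Lambda=m/g$.*

*(c) The features are distinct parities of degree at most $d$ on a Boolean cube, and $\nu$ is uniform. Then we may take $p=2$, $\eta=0$ and $\Lambda=e^d\sqrt m$.*

**Proof** For (a), let $\varphi_{opt}(s)\in\mathbb R^m$ be the vector of relevant features at $s$. It has Euclidean norm at most $\sqrt m$, so $\|\Sigma^{-1}\varphi_{opt}(s)\|_1\le m/g$. Therefore
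$$\|u_{opt}\|_1-\eta\|u_{out}\|_1\le\|\Phi_{opt}^\dagger\Phi u\|_1=\big\|\mathbb E_\nu[\Sigma^{-1}\varphi_{opt}\,\Phi u]\big\|_1\le\frac mg\,\mathbb E_\nu|\Phi u|.$$
For (b), each $j\in opt$ satisfies $g|u_j|\le|\mathbb E_\nu[\varphi_j\Phi u]|\le\mathbb E_\nu|\Phi u|$.

For (c), a polynomial $f$ of degree at most $d$ on the uniform cube satisfies $(\mathbb Ef^2)^{1/2}\le e^d\,\mathbb E|f|$ (O'Donnell, 2014, Theorem 9.22). Apply this to $f=\Phi u$, for which $\mathbb Ef^2=\|u\|_2^2$. □

The next lemma is the only place where the dynamics enter.

**Lemma 3** *Suppose that $\mu$ has coverage $C$, and that $R\le Xw^*$ with equality on the support of $d^*$. Let $f(w)=q^Tw+\|(R-Xw)_+\|$, with $q$ as in Algorithm 2. Let $\delta\in(0,1)$ and $\ell=\ln(4k/\delta)$. For sampled data, with probability at least $1-\delta$,*
$$f(w^*+u)-f(w^*)\ge\kappa\,\mathbb E_\nu|\Phi u|-9\sqrt{\ell/n}\,\|u\|_1\qquad\text{for all }u. \tag{8}$$
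*For exact data, (8) holds without the last term.*

**Proof** Let $\psi_u=(-Xu)_+$. On the support of $d^*$, this equals $(R-X(w^*+u))_+$. Let $P_*$ be the state transition matrix of $\pi^*$, and let $\bar\psi_u(s)$ be the average of $\psi_u(s,\cdot)$ under $\pi^*$. Then $-(I-\gamma P_*)\Phi u\le\bar\psi_u$. Both $(I-\gamma P_*)^{-1}$ and $\bar\psi_u$ are entrywise nonnegative, so $(\Phi u)_-\le(I-\gamma P_*)^{-1}\bar\psi_u$. Averaging over $\nu$ gives
$$(1-\gamma)\,\mathbb E_\nu(\Phi u)_-\le\mathbb E_{d^*}\psi_u. \tag{9}$$

We will show that
$$\|(R-X(w^*+u))_+\|\ge\frac{\mathbb E_{d^*}\psi_u}{2\sqrt C}-9\sqrt{\ell/n}\,\|u\|_1. \tag{10}$$
By (9), the first term on the right is at least $2\kappa\mathbb E_\nu(\Phi u)_-$. We also have $f(w^*)=q^Tw^*$ and $q^Tu=\kappa\mathbb E_\nu\Phi u$. The identity $z+2z_-=|z|$ then gives (8).

Let $\omega_0=d^*/(\mu\sqrt C)$, so that $\mathbb E_\mu\omega_0^2\le1$. For exact data, the Cauchy–Schwarz inequality against $\omega_0$ proves (10) with no error term.

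For sampled data, let $U=\sqrt{n/\ell}$ and $\omega=\min(\omega_0,U)$, and let $\omega_i$ be the value of $\omega$ at sample $i$. Since $(z-U)_+\le z^2/(4U)$ and $\psi_u\le2\|u\|_1$,
$$\mathbb E_\mu[\omega\psi_u]\ge\frac{\mathbb E_{d^*}\psi_u}{\sqrt C}-\frac{\|u\|_1}{2U}. \tag{11}$$
The independent variables $\omega_i^2/U^2$ lie in $[0,1]$, and their means sum to at most $\ell$. The exponential Markov inequality gives
$$\Pr(\|\omega\|>2)\le e^{(e-1)\ell-4\ell}\le\delta/2.$$

Next let $Z=\sup_{\|u\|_1\le1}|\mathbb E_\mu[\omega\psi_u]-\langle\omega,\psi_u\rangle|$, and let $\xi_i$ be independent random signs. We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12): for a bounded set $T\subset\mathbb R^n$ and a convex increasing function $\Theta:[0,\infty)\to[0,\infty)$,
$$\mathbb E\,\Theta\Big(\tfrac12\sup_{z\in T}\Big|\sum_i\xi_i(z_i)_+\Big|\Big)\le\mathbb E\,\Theta\Big(\sup_{z\in T}\Big|\sum_i\xi_iz_i\Big|\Big).$$
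Symmetrization and contraction each cost a factor $2$, so
$$\mathbb E\exp\Big(\frac{nZ}{8U}\Big)\le\mathbb E\exp\Big(\max_j\Big|\sum_i\frac{\xi_i\omega_iX_{ij}}{2U}\Big|\Big)\le2k\big(\mathbb E_\mu\cosh(\omega/U)\big)^n\le2ke^\ell.$$
The last step uses $\cosh z\le1+z^2$ on $[0,1]$. Hence $\Pr(Z>16/U)\le2ke^{-\ell}=\delta/2$.

Outside these two events, the left side of (10) is at least $\langle\omega,\psi_u\rangle/2$, and
$$\langle\omega,\psi_u\rangle\ge\mathbb E_\mu[\omega\psi_u]-16\|u\|_1/U$$
for all $u$, by positive homogeneity. Together with (11), this proves (10). □

We can now state the main result.

**Theorem 3** *Let the optimal value function $V^*=\Phi w^*$ of an MDP be $m$-sparse. Suppose that the features take values in $[-1,1]$ and satisfy (7), and that $\mu$ has coverage $C$. Run OMP-ALP with $t_0\ge\|w^*\|_1$ and $2^{-K}t_0<w_{\min}$. Its parameter $h$ satisfies*
$$\frac1{h^2}=\frac{400\,C\Lambda^2}{(1-\gamma)^2(1-\eta)^2}.$$
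*With exact data, OMP-ALP selects at most $56\,\Gamma_p/h^2$ features and returns $w^*$. With sampled data, the same holds with probability at least $1-\delta$, provided that*
$$n\ge\frac{324\ln(4k/\delta)}{h^2}. \tag{12}$$

**Proof** Under (12), the last term of (8) has size at most $(h/2)\|u\|_1$. We use only the weaker bound $h\|u\|_1$, which leaves room for Section 5.2. We have
$$\|w^*+u\|_1-\|w^*\|_1\ge\|u_{out}\|_1-\|u_{opt}\|_1,\qquad \|u_{opt}\|_1\le|u_{opt}|_p.$$
So (7) and (8) give
$$F_0(w^*+u)-F_0(w^*)\ge\Big(\frac\kappa\Lambda-h-\alpha\Big)|u_{opt}|_p+\Big(\alpha-\frac{\kappa\eta}\Lambda-h\Big)\|u_{out}\|_1.$$
The two coefficients are $2h$ and $h$. Thus (3) holds with $\zeta=0$, and Theorem 2 applies with $L=2$. □

Table 1 combines Theorem 3 with Lemma 2. None of the bounds depends directly on the number of states or actions. Conservative choices of $t_0$ and $K$ add refits, but they change neither the sample size nor the bound on selected features.

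*Table 1.* Guarantees for OMP-ALP up to absolute constants, with $Q=C/(1-\gamma)^2$ and $\ell=\ln(4k/\delta)$. Recall that $\Gamma_1\le m$ and $\Gamma_2\le\sqrt m$.

| Dictionary | Samples | Features selected |
|---|---|---|
| Tropp's condition on $\Phi$ | $Qm^2\ell/(g^2(1-\eta)^2)$ | $Qm^2\Gamma_1/(g^2(1-\eta)^2)$ |
| Orthogonal | $Qm^2\ell/g^2$ | $Qm^2/g^2$ |
| Parities of degree at most $d$ | $Qe^{2d}m\ell$ | $Qe^{2d}m\Gamma_2$ |

## 5. Sample Size and Noise

### 5.1. A Lower Bound

For $g=1$, the sample size in the second row of Table 1 cannot be improved, even for policy evaluation with known dynamics.

**Theorem 4** *Let $m\ge2$ be a power of two, let $k=mr$ for an integer $r\ge2$, and let $C\ge4$ and $\gamma\in[0,1)$. There are $r$ MRPs that differ only in their rewards, with $k$ features that are bounded by $1$ and orthonormal in $L_2(\nu)$, $m$-sparse value functions, and a common $\mu$ of coverage $C$, for which the following holds. Any method that recovers $V^*$ from sampled data with probability at least $1/2$ on each of them needs*
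$$n\ge\frac{Cm^2}{2(1-\gamma)^2}\ln\frac k{2m}.$$

**Proof** The states are the pairs $(b,z)\in\{1,\dots,m\}\times\{\pm1\}^r$ and one absorbing state, at which rewards and features vanish. Every state moves to the absorbing state. Let $\nu$ be uniform on the pairs. Let $H$ be an $m\times m$ Hadamard matrix whose first column consists of ones. The features $\varphi_{ij}(b,z)=H_{ib}z_j$ are orthonormal. In problem $j$, set
$$V^*=R=\mathbf 1\{b=1\}\,z_j=\frac1m\sum_{i=1}^m\varphi_{ij}.$$

The set $\{b=1\}$ has $d^*$-mass $\theta=(1-\gamma)/m$. Let $\mu$ give this set mass $\theta'=2\theta^2/C$. Take $\mu$ proportional to $d^*$ within the set, and also within its complement. Then
$$\sum\frac{(d^*)^2}{\mu}=\frac{\theta^2}{\theta'}+\frac{(1-\theta)^2}{1-\theta'}\le\frac C2+2\le C.$$

Draw $j$ uniformly, and condition on the sampled states and on the method's random choices. If $Y$ samples have $b=1$, the data take at most $2^Y$ values as $j$ varies. The method is then correct for at most $2^Y$ values of $j$. Its success probability is therefore at most
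$$\mathbb E\,2^Y/r=(1+\theta')^n/r\le e^{n\theta'}/r.$$
This is at least $1/2$ only if $n\ge\ln(r/2)/\theta'$. □

When $k\ge4m^2$ we have $\ln(k/(2m))\ge\frac12\ln k$. Theorems 3 and 4 then agree up to an absolute constant at success probability $1/2$.

### 5.2. Approximate Sparsity and Estimated Backups

**Theorem 5** *Let $w^*$ have support $opt$ of size $m$, with $\|V^*-\Phi w^*\|_\infty\le e_1$. Assume (7), coverage $C$ and (12). With probability at least $1-\delta$ over the sampled pairs, the following holds for all estimates $\tilde X,\tilde R$ of the sampled rows such that*
$$|\tilde X_{ij}|\le2,\qquad|\tilde X_{ij}-X_{ij}|\le h/2,\qquad\|(\tilde R-R)-(\tilde X-X)w^*\|\le e_2.$$
*If $t_0\ge\|w^*\|_1$ and $t_K\ge4(2e_1+e_2)/h$, then OMP-ALP run on $\tilde X,\tilde R$ selects at most $56\,\Gamma_p/h^2$ features, and*
$$\|\hat w-w^*\|_1\le t_K,\qquad\|\Phi\hat w-V^*\|_\infty\le t_K+e_1.$$

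**Proof** We use reward shaping (Ng et al., 1999). Let $D=\Phi w^*-V^*$ and $R'=R+D-\gamma PD$. Then $|R'-R|\le2e_1$. Moreover $R'-Xw^*=R+\gamma PV^*-V^*$, which is nonpositive and vanishes at optimal actions. So Lemma 3 applies with $R'$ in place of $R$.

For $w=w^*+u$,
$$(\tilde R-\tilde Xw)-(R'-Xw)=(R-R')+\big[(\tilde R-R)-(\tilde X-X)w^*\big]-(\tilde X-X)u.$$
The norm of this difference is at most $2e_1+e_2+(h/2)\|u\|_1$. The map $z\mapsto\|z_+\|$ is $1$-Lipschitz. Hence the function $\tilde f$ built from the estimates satisfies
$$\tilde f(w^*+u)-\tilde f(w^*)\ge\kappa\,\mathbb E_\nu|\Phi u|-h\|u\|_1-2(2e_1+e_2).$$
The calculation in the proof of Theorem 3 now gives (3) with $\zeta=2(2e_1+e_2)\le ht_K/2$. Theorem 2 gives the feature count and the weight error. The last bound follows because the features are bounded by $1$. □

For example, suppose that each row is estimated by averaging $M$ independent transitions from its state–action pair, with rewards bounded in magnitude by $R_{\max}$. Put $\ell'=\ln(2n(k+1)/\delta)$ and take $M\ge8\ell'/h^2$. By Hoeffding's inequality and a union bound, the hypotheses on the estimates hold with probability at least $1-\delta$, with
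$$e_2=(R_{\max}+\|\Phi w^*\|_\infty)\sqrt{2\ell'/M}.$$

## 6. Conclusions and Future Work

We have extended exact greedy recovery from policy evaluation to control. For bounded features and exact backups, a condition on the dictionary and coverage of one optimal policy together replace the joint condition (1). The bound on the number of selected features is independent of the size of the dictionary. For bounded orthonormal dictionaries, the sample size has the optimal order in the range described in Section 5.1.

Two questions remain open. We do not know the smallest number of selections that a greedy method can guarantee, and in particular whether $m^2$ can be reduced to $m$ for all bounded orthonormal dictionaries. Our treatment of noise also uses repeated transitions from each sampled pair, so it does not cover data with one transition per pair. Finally, our constants are not optimized, and we have not evaluated OMP-ALP experimentally.
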